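\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{thmx}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\tilde}{\widetilde}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\calA{\mathcal{A}}
\def\calF{\mathcal{F}}
\def\calT{\mathcal{T}}
\def\calU{\mathcal{U}}
\def\calV{\mathcal{V}}
\def\bfj{\boldsymbol{j}}
\def\bfk{\boldsymbol{k}}
\def\bfx{\boldsymbol{x}}
\def\bfy{\boldsymbol{y}}
\def\bfz{\boldsymbol{z}}
\def\bfalpha{\boldsymbol{\alpha}}

\title{Exact asymptotics for the size and depth of one-bit neural networks}
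\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
G\"unt\"urk and Li showed that strict quadratic networks with nonzero parameters $\pm1$, and strict ReLU networks with nonzero parameters $\pm\frac12$, approximate smooth functions. For error $\epsilon$ away from the boundary, their bound on the number of parameters is at least of order $\epsilon^{-2d/s}$. We determine the number of parameters and the number of layers that these networks need, with the leading constants. Let $H_\epsilon\asymp\epsilon^{-d/s}$ be the metric entropy of the unit ball of $C^s([0,1]^d)$. Every function in this ball is within $\epsilon$, on the whole cube, of a network of either type with $(1+o(1))H_\epsilon/\log_2H_\epsilon$ parameters. Up to an additive $O(\log\log(1/\epsilon))$, the same network has $\frac1s\log_2(1/\epsilon)$ layers in the quadratic case and $\log_2(1/\epsilon)$ layers in the ReLU case. None of the leading terms can be lowered. If only $\epsilon^{-\theta d/s}$ nodes are allowed, where $\frac12<\theta\le1$, the optimal number of parameters is multiplied by $1/(2\theta-1)$ and the depth bounds are unchanged.
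\end{abstract}

\section{Introduction}

\subsection{Motivation}

How large and how deep must a neural network be in order to approximate a smooth function, if its nonzero parameters take only two values? Such networks are attractive because they are cheap to store and to evaluate. The saving is real only if the coarse parameters do not have to be paid for with a much larger network.

There are two evident obstructions. The number of networks of a given size is finite, so the size is limited by the entropy of the function class. The depth is limited by arithmetic: a layer can at most double the degree of a quadratic network, and it adds at most one binary place to the values of a ReLU network with weights $\pm\frac12$. We show that, to leading order, these are the only obstructions, and that one network can meet both limits.

\subsection{Quantized neural networks}

We work in the model of G\"unt\"urk and Li \cite{GL}.

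\begin{definition}
Let $\beta\colon\R\to\R$ act coordinatewise and let $\calA\subset\R$ be finite. A strict $\calA$-quantized network with activation $\beta$ and $L$ layers is a map
$$
W_L\circ\beta\circ W_{L-1}\circ\cdots\circ\beta\circ W_1,
$$
where $W_\ell\colon\R^{N_{\ell-1}}\to\R^{N_\ell}$ is affine, $N_0=d$, $N_L=1$, and every nonzero weight and bias lies in $\calA$. The network has $N_1+\dots+N_L$ nodes. Its parameters are its nonzero weights and biases.
\end{definition}

In particular, there are no skip connections, and no hidden node escapes the activation. A \emph{one-bit quadratic network} has activation $\rho(t)=\frac12t^2$ and alphabet $\{\pm1\}$. A \emph{one-bit ReLU network} has activation $\sigma(t)=\max(t,0)$ and alphabet $\{\pm\frac12\}$.

\subsection{The challenge: attaining the entropy at minimal depth}

Fix integers $s,d\ge1$, and let $\calF$ be the unit ball of $C^s([0,1]^d)$ for the norm $\|f\|_{C^s}=\max_{|\bfalpha|\le s}\|\partial^{\bfalpha}f\|_\infty$. We write $\log$ for the base 2 logarithm. For a class $\calU$ of functions on the cube, $H(\calU,t)$ is the logarithm of the least number of closed uniform balls of radius $t$, with arbitrary centers, that cover $\calU$. Put $H_\epsilon:=H(\calF,\epsilon)$. Kolmogorov and Tikhomirov \cite{KT} proved that there are $c_0,C_0>0$, depending on $s$ and $d$, with
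\begin{equation}\label{eq:KT}
c_0\,\epsilon^{-d/s}\le H_\epsilon\le C_0\,\epsilon^{-d/s}\quad\text{for}\quad 0<\epsilon\le\tfrac12.
\end{equation}

The main theorem of \cite{GL} gives error $\epsilon$, away from two faces of the cube, by a one-bit quadratic network with $O(\epsilon^{-2/s})$ layers and $O(\epsilon^{-2d/s})$ nodes and parameters. For $d\ge2$, its ReLU bounds are larger by a factor $\log(1/\epsilon)$. The authors point out that this falls short of the entropy rate. To close the gap without losing even a constant factor, we need three properties.
\begin{enumerate}
\item[($P_1$)] Approximation. Nearly all of the information in $f$ is carried by small pieces with disjoint supports.
\item[($P_2$)] Quantization. The pieces can be coded separately with $(1+o(1))H_\epsilon$ bits in total, and each connection in the network stores $(1-o(1))\log H_\epsilon$ of these bits.
\item[($P_3$)] Implementation. A strict one-bit network can find and decode the piece at $\bfx$ with negligibly many further parameters and almost no spare layers.
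\end{enumerate}

\subsection{Main contributions}

Our first theorem is the construction.

\begin{thmx}\label{thm:upper}
There is a $C$ depending only on $s$ and $d$ with the following property. Let $\theta\in(\frac12,1]$ and $\eta>0$, and let $\epsilon$ be sufficiently small in terms of $s,d,\theta,\eta$. For every $f\in\calF$ there are a one-bit quadratic network $f_{NN,\rho}$ and a one-bit ReLU network $f_{NN,\sigma}$ such that:
\begin{itemize}
\item both are within $\epsilon$ of $f$ at every point of $[0,1]^d$;
\item each has at most $\epsilon^{-\theta d/s}$ nodes and at most $\displaystyle\frac{1+\eta}{2\theta-1}\,\frac{H_\epsilon}{\log H_\epsilon}$ parameters;
\item $f_{NN,\rho}$ has at most $\frac1s\log(1/\epsilon)+C\log\log(1/\epsilon)$ layers;
\item $f_{NN,\sigma}$ has at most $\log(1/\epsilon)+C\log\log(1/\epsilon)$ layers.
\end{itemize}
\end{thmx}

Any other $f\in C^s([0,1]^d)$ is handled by approximating $2^{-j}f\in\calF$ and doubling the output $j$ times, so the hypothesis $\|f\|_\infty<1$ of \cite{GL} is not needed. Our second theorem gives the matching lower bounds, which are elementary.

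\begin{thmx}\label{thm:lower}
Fix any activation, any finite alphabet, $\theta\in(\frac12,1]$, and $\eta\in(0,1)$. Let $\epsilon$ be sufficiently small, and suppose that every $f\in\calF$ is uniformly within $\epsilon$ of a strict quantized network with at most $L$ layers, $N$ nodes, and $P$ parameters.
\begin{itemize}
\item We have $N\ge c\,\epsilon^{-d/(2s)}$, where $c>0$ depends only on $s$, $d$, and the alphabet.
\item If $\theta=1$, or if $N\le\epsilon^{-\theta d/s}$, then $\displaystyle P\ge\frac{1-\eta}{2\theta-1}\,\frac{H_\epsilon}{\log H_\epsilon}$.
\item For one-bit quadratic networks, $L\ge\frac1s\log(1/\epsilon)-2$. For one-bit ReLU networks, $L\ge\log(1/\epsilon)-2$.
\end{itemize}
\end{thmx}

Together they give the main result of the paper.

\begin{thmx}\label{thm:main}
For either type of one-bit network, let $P(\epsilon)$ be the least number of parameters, and $L(\epsilon)$ the least number of layers, that suffices to approximate every $f\in\calF$ with uniform error $\epsilon$. As $\epsilon\to0$,
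$$
P(\epsilon)\sim\frac{H_\epsilon}{\log H_\epsilon}\asymp\frac{\epsilon^{-d/s}}{\log(1/\epsilon)},
\qquad
L(\epsilon)\sim\begin{cases}\frac1s\log(1/\epsilon)&\text{for quadratic networks,}\\ \log(1/\epsilon)&\text{for ReLU networks.}\end{cases}
$$
If at most $\epsilon^{-\theta d/s}$ nodes are allowed, where $\frac12<\theta\le1$, then $P(\epsilon)\sim H_\epsilon/((2\theta-1)\log H_\epsilon)$ and $L(\epsilon)$ has the same asymptotics as before. In every case, one family of networks attains both asymptotics.
\end{thmx}

For example, when $s=d=1$ we have $H_\epsilon\sim1/\epsilon$ by \cite{KT}, so $P(\epsilon)\sim1/(\epsilon\log(1/\epsilon))$. By Theorem \ref{thm:lower}, neither a larger fixed alphabet nor a different activation can improve the leading constant in $P(\epsilon)$.

\subsection{Why codebooks? Other contributions}

We replace the Bernstein expansion and noise shaping of \cite{GL} by vector quantization on small cubes.
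\begin{enumerate}
\item[($P_1$)] Approximation. Proposition \ref{prop:split} writes $f=g+u$. The function $u$ is a sum of bumps supported in the cubes of a grid, and $g$ is piecewise polynomial outside a set of small measure. The norm constraint is preserved up to a factor close to one.
\item[($P_2$)] Quantization. Each bump is replaced by an element of an optimal codebook. We cannot compute the sizes of these codebooks, but Lemma \ref{lem:entropy} bounds their total by $H_\epsilon$, asymptotically, through a tiling argument. Theorem \ref{thm:code} stores the resulting code in the wiring of a shallow Boolean circuit.
\item[($P_3$)] Implementation. The circuit needs the digits of $\bfx$, which are discontinuous. We use several shifted copies of a cheap decoder that share one copy of the expensive memory. In the quadratic case, the whole network must be a polynomial of degree $\epsilon^{-1/s}\log^{O(1)}(1/\epsilon)$. This is too small to approximate even one ReLU to accuracy $\epsilon$ when $s\ge2$. Lemma \ref{lem:quadconv} instead extracts the digits at a cost of one layer per digit, up to lower order terms.
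\end{enumerate}

\subsection{Additional related work}

The best earlier bound that we know of for one-bit ReLU networks is due to Beknazaryan \cite[Theorem 2.2 and Remark 2.1]{Bek}. It uses $O(\epsilon^{-d/s}\log(1/\epsilon))$ parameters and $O(\log(1/\epsilon))$ layers. Theorem \ref{thm:upper} lowers the first count by a factor of order $\log^2(1/\epsilon)$ and determines both constants. For one-bit quadratic networks we know of no earlier improvement of \cite{GL}.

The entropy has been matched up to constant factors in other models. Ou, Schenkel, and B\"olcskei \cite{OSB} do so for quantized ReLU networks and univariate Lipschitz functions. Nagler \cite{Nag} treats all H\"older balls, using ReLU networks with bounded real parameters. Li, Shen, Yang, and Zhang \cite{LSYZ} allow parameters in $\{0,\pm1\}$, using specially designed activations, for smoothness at most one and error in $L^p$ with $p<\infty$. These results do not determine leading constants.

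The expression $H/\log H$ originates in the work of Shannon \cite{Sha} and Lupanov \cite{Lup58} on Boolean circuits. Gashkov \cite{Gas86,Gas88,Gas96} carried that theory over to the approximation of Lipschitz and smooth functions by circuits of continuous gates, and obtained asymptotic results for a number of compact classes. The idea that $H_\epsilon/\log H_\epsilon$ governs approximation over a finite basis should be credited to him. His circuits are not strict one-bit networks, and we are not aware of a result there that gives the exact constant for the $C^s$ ball for all $s$ and $d$, or that attains it at minimal depth.

Our overall plan follows Lupanov's principle of local coding \cite{Lup65}, and the lower bound on $P$ is Shannon's counting argument, which was used for neural networks in \cite{BGKP}. Other borrowed ideas are credited where they appear.

\subsection{Organization}

Sections \ref{sec:approx}, \ref{sec:quan}, and \ref{sec:impl} establish ($P_1$), ($P_2$), and ($P_3$) in turn. The three main theorems are proved in Sections \ref{sec:proofupper} and \ref{sec:prooflower}. Section \ref{sec:final} discusses code length and what is left open. Appendix \ref{sec:app} contains the network constructions.

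\subsection{Basic notation}

We write $[n]=\{0,\dots,n-1\}$. The $n$-cubes are the sets $(\bfk+[0,1]^d)/n$ with $\bfk\in[n]^d$. The rescaled restriction of $f$ to an $n$-cube is
$$
f_{n,\bfk}(\bfy):=n^sf\big((\bfk+\bfy)/n\big),\qquad\bfy\in[0,1]^d.
$$
Let $I$ be the set of multi-indices of order $s$, let $D^sf=(\partial^{\bfalpha}f)_{\bfalpha\in I}$, and let $\|D^sf\|_\infty=\max_{\bfalpha\in I}\|\partial^{\bfalpha}f\|_\infty$. The rescaling preserves the values of $D^sf$. We set
$$
M:=\epsilon^{-d/s},\qquad\kappa:=\liminf_{\epsilon\to0}\epsilon^{d/s}H_\epsilon\in(0,\infty),
$$
and we let $\lambda$ be the least power of two with $\lambda\ge\log(1/\epsilon)$.

Constants in $O(\cdot)$ depend only on $s$ and $d$, unless a subscript says otherwise. We always assume that $\epsilon$ is small in terms of the quantities that have been fixed. Terms $o(\cdot)$ may depend on those quantities, but they are uniform in $f$.

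\section{Approximation by local polynomials}\label{sec:approx}

In this section we split $f$ into a part that is cheap to describe and a sum of bumps.

\subsection{Choosing a scale}

At a prescribed scale, $f$ need not resemble a polynomial of degree $s$. It does so on most cubes at some nearby scale. This is a simple form of quantitative differentiation, in the spirit of Dorronsoro \cite{Dor}.

\begin{lemma}\label{lem:flat}
For each $\delta\in(0,1)$ there are an integer $J$ and a finite set $\calT\subset[-1,1]^I$ such that the following holds. For every $f\in\calF$ and integer $j_0\ge0$, there is an $n=2^j$ with $j_0\le j\le j_0+J$ for which all but at most $\delta n^d$ indices $\bfk\in[n]^d$ admit a polynomial $p_{\bfk}$ of degree at most $s$ with
$$
D^sp_{\bfk}\in\calT\quad\text{and}\quad\|f_{n,\bfk}-p_{\bfk}\|_{C^{s-1}}\le\delta.
$$
\end{lemma}

\begin{proof}
Let $\E_j$ denote averaging over each $2^j$-cube. For $F\in C^s([0,1]^d)$, let $p_F$ be the polynomial of degree at most $s$ that has the same derivatives of order less than $s$ as $F$ at the origin and satisfies $D^sp_F=\E_0D^sF$. We claim that there is an integer $h\ge1$ such that
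\begin{equation}\label{eq:flat}
\|D^sF\|_\infty\le1\ \text{ and }\ \|(\E_h-\E_0)D^sF\|_{L^2}\le1/h\quad\Longrightarrow\quad\|F-p_F\|_{C^{s-1}}\le\delta/2.
\end{equation}
Otherwise, choose a counterexample $F_h$ for each $h$, and put $v_h=F_h-p_{F_h}$. Then $\|D^sv_h\|_\infty\le2$ and the lower derivatives of $v_h$ vanish at the origin. By the Arzel\`a--Ascoli theorem, a subsequence converges in $C^{s-1}$ to some $v$. For continuous $\varphi$,
$$
\int\varphi\,D^sv_h=\int(\varphi-\E_h\varphi)\,D^sv_h+\int\varphi\,(\E_h-\E_0)D^sF_h\longrightarrow0.
$$
Hence $D^sv=0$ in the sense of distributions, so $v$ is a polynomial of degree less than $s$. Its derivatives vanish at the origin, so $v=0$. This contradicts $\|v_h\|_{C^{s-1}}>\delta/2$ and proves the claim.

The functions $(\E_{j+h}-\E_j)D^sf$, for $j=j_0,j_0+h,j_0+2h,\dots$, are orthogonal, and their squared $L^2$ norms sum to at most $|I|$. Put $J=h\lceil|I|h^2/\delta\rceil$. For one of these $j\le j_0+J$, and $n=2^j$,
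$$
\frac1{n^d}\sum_{\bfk\in[n]^d}\|(\E_h-\E_0)D^sf_{n,\bfk}\|_{L^2}^2=\|(\E_{j+h}-\E_j)D^sf\|_{L^2}^2\le\frac{\delta}{h^2}.
$$
So \eqref{eq:flat} applies to $F=f_{n,\bfk}$ for all but at most $\delta n^d$ indices. Finally, round $D^sp_F$ to a finite set $\calT\subset[-1,1]^I$ that is dense enough for $p_F$ to change by at most $\delta/2$ in $C^{s-1}$.
\end{proof}

\subsection{From local polynomials to bumps}

Fix $\eta\in(0,\frac12)$. For $A\in[-1,1]^I$, define
$$
\calU(A):=\big\{v\in C^s([0,1]^d)\colon v=0\text{ near the boundary},\ \|A+D^sv\|_\infty\le1+\eta\big\}.
$$
Each such $v$ has $\|D^sv\|_\infty\le3$. Integrating along a coordinate direction from the boundary shows that $\calU(A)\subset3\calF$.

\begin{proposition}\label{prop:split}
For $\eta,\gamma\in(0,\frac12)$ there are an integer $J$, a power of two $q\ge4$, and a finite set $\calT\subset[-1,1]^I$ with the following property. For every $f\in\calF$ and $j_0\ge0$, there are an $n=2^j$ with $j_0\le j\le j_0+J$, a set $G\subset[n]^d$, elements $A_{\bfk}\in\calT$ for $\bfk\in G$, and a decomposition $f=g+u$ such that:
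\begin{enumerate}[(a)]
\item $\|g\|_{C^s}\le1+\eta$;
\item $u_{n,\bfk}\in\calU(A_{\bfk})$ for $\bfk\in G$, and $u_{n,\bfk}=0$ otherwise; each $u_{n,\bfk}$ vanishes outside $[\frac1{2q},1-\frac1{2q}]^d$;
\item for $\bfk\in G$ we have $D^sg=A_{\bfk}$ on $K_{\bfk}:=(\bfk+[\frac1q,1-\frac1q]^d)/n$, and these cubes have total volume at least $1-\gamma$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose $q$ with $(1-2/q)^d\ge1-\gamma/2$. Choose a smooth $\chi$ with values in $[0,1]$ that equals one on $[\frac1q,1-\frac1q]^d$ and vanishes outside $[\frac1{2q},1-\frac1{2q}]^d$. Apply Lemma \ref{lem:flat} with a $\delta\le\gamma/2$ such that $2^s\|\chi\|_{C^s}\delta\le\eta$. Let $G$ be the set of indices for which it provides $p_{\bfk}$, and put $A_{\bfk}=D^sp_{\bfk}$. Define $u$ by
$$
u_{n,\bfk}=\chi\,(f_{n,\bfk}-p_{\bfk})\quad\text{for }\bfk\in G,\qquad u_{n,\bfk}=0\quad\text{otherwise},
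$$
and let $g=f-u$. Then $u\in C^s([0,1]^d)$, and (c) holds.

For $\bfk\in G$, the Leibniz rule gives $\|u_{n,\bfk}\|_{C^{s-1}}\le\eta$ and $D^su_{n,\bfk}=\chi(D^sf_{n,\bfk}-A_{\bfk})+e$ with $\|e\|_\infty\le\eta$. Therefore
$$
A_{\bfk}+D^su_{n,\bfk}=\chi D^sf_{n,\bfk}+(1-\chi)A_{\bfk}+e,\qquad
D^sg_{n,\bfk}=(1-\chi)D^sf_{n,\bfk}+\chi A_{\bfk}-e.
$$
Both are bounded by $1+\eta$. Also $\|u\|_{C^{s-1}}\le\eta$, since undoing the rescaling multiplies a derivative of order $i$ by $n^{i-s}$. This proves (a) and (b).
\end{proof}

\section{Quantization error}\label{sec:quan}

We now replace the bumps by codewords, and we store the names of the codewords in a Boolean circuit.

\subsection{The size of the codebooks}

Many shrunken bumps can be added to $g$ independently without leaving $(1+2\eta)\calF$. Hence the classes $\calU(A_{\bfk})$ cannot, on average, have more entropy than $\calF$. Covering numbers are not multiplicative, so we pass through the greedy covering argument of Lov\'asz \cite{Lov}.

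\begin{lemma}\label{lem:entropy}
Let $\|g\|_{C^s}\le1+\eta$. Let $K_i\subset[0,1]^d$ be finitely many disjoint axis-parallel cubes, with $D^sg=A_i\in[-1,1]^I$ on $K_i$. Then for $0<t<1$,
$$
t^{d/s}\sum_i|K_i|\,H\big(\calU(A_i),(1+\eta)t\big)\le(1+2\eta)^{d/s}\kappa+O_\eta\big(t^{d/s}\log(2/t)\big).
$$
\end{lemma}

\begin{proof}
By \eqref{eq:KT}, the class $\calU(A_i)\subset3\calF$ contains an $\eta t$-net $V_i$ with $\ln|V_i|=O_\eta(t^{-d/s})$. Let
$$
\omega_i:=\min_{\emptyset\ne X\subset V_i}\ \max_B\frac{|B\cap X|}{|X|},
$$
where $B$ ranges over all balls of radius $t$, and let $X_i$ attain the minimum. We cover $V_i$ by repeatedly choosing a ball that contains at least a fraction $\omega_i$ of the points not yet covered. This takes at most $(1+\ln|V_i|)/\omega_i$ balls, so
\begin{equation}\label{eq:greedy}
H\big(\calU(A_i),(1+\eta)t\big)\le\log(1/\omega_i)+O_\eta(\log(2/t)).
\end{equation}

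Keep $g$, $t$, and the cubes fixed, and let $R$ be a large real number. Pack $K_i$ with $m_i$ nonoverlapping cubes $Q=\bfx_Q+[0,1/R]^d$, where $m_i/R^d\to|K_i|$ as $R\to\infty$. For each $Q\subset K_i$ choose $v_Q\in X_i$, extended by zero, and form
$$
F(\bfx)=g(\bfx)+R^{-s}\sum_Qv_Q\big(R(\bfx-\bfx_Q)\big).
$$
The definition of $\calU(A_i)$ gives $\|D^sF\|_\infty\le1+\eta$. The lower derivatives are bounded by $1+\eta+3/R$. Thus $F\in(1+2\eta)\calF$ for large $R$.

Suppose $\|F-\Psi\|_\infty\le tR^{-s}$ for some function $\Psi$. Then each $v_Q$ lies in the ball of radius $t$ around $\bfy\mapsto R^s(\Psi-g)(\bfx_Q+\bfy/R)$. So one center $\Psi$ serves at most a fraction $\prod_i\omega_i^{m_i}$ of all choices $(v_Q)$. With $\epsilon'=tR^{-s}/(1+2\eta)$, it follows that $H_{\epsilon'}\ge\sum_im_i\log(1/\omega_i)$. As $R$ varies, $\epsilon'$ takes all small positive values. Multiplying by $(\epsilon')^{d/s}$ and taking the lower limit gives
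$$
\kappa\ge\Big(\frac t{1+2\eta}\Big)^{d/s}\sum_i|K_i|\log(1/\omega_i).
$$
Combine this with \eqref{eq:greedy} and $\sum_i|K_i|\le1$.
\end{proof}

\subsection{Background on Boolean circuits}

A \emph{circuit} has Boolean inputs and three kinds of gates: negations, conjunctions of two gates, and sums of any number of distinct gates. Inputs count as gates, and an empty sum is zero. We require every gate to take a value in $\{0,1\}$ on every input, so at most one term of a sum is nonzero. A \emph{wire} is an edge that enters a sum gate.

Until Section \ref{sec:proofupper}, we fix $\theta\in(\frac12,1)$ and put $b:=\lfloor(2\theta-1)\log M\rfloor$. This is the number of bits that one wire will store.

\begin{definition}
A circuit has \emph{load} $B$ if it has depth $O(\log\lambda)$, at most $M^{\theta+o(1)}$ gates, and at most $B/b+M^{\theta+o(1)}$ wires.
\end{definition}

Loads add when $O(1)$ circuits are composed, or when $\lambda^{O(1)}$ circuits are placed in parallel. Integers with $O(\lambda)$ bits can be added and multiplied in depth $O(\log\lambda)$ by $\lambda^{O(1)}$ negations and conjunctions \cite[Chapter 3]{Weg}. These operations therefore have load zero. The next lemma is a version of Lupanov's construction \cite{Lup58}.

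\begin{lemma}\label{lem:table}
A table with $R\le M$ entries of $h=O(\lambda)$ bits each, addressed in binary by $O(\lambda)$ bits, can be read by a circuit of load $Rh$. If $R=M^{o(1)}$, the circuit has load zero.
\end{lemma}

\begin{proof}
It suffices to treat $h=1$. Let $a=\lceil(1-\theta)\log M\rceil$. Arrange the table, padded with zeros, in $\lceil R/2^a\rceil$ rows of length $2^a$. An address then splits into a row number and a column number. Let $e_i$ indicate that the row is $i$, and let $e'_c$ indicate that the column is $c$. These are $O(M^\theta)$ conjunctions of $O(\lambda)$ literals each.

Divide the columns into $\lceil2^a/b\rceil$ strips of width at most $b$. For each strip $S$ and each word $v\in\{0,1\}^S$, let $y_{S,v}$ be the sum of the $e_i$ over the rows whose restriction to $S$ equals $v$. Each row contributes one wire per strip, so these sums have
$$
\lceil R/2^a\rceil\,\lceil2^a/b\rceil\le R/b+O(M^\theta)
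$$
wires. The required entry is
$$
\sum_S\ \sum_{c\in S}\ \sum_{v\in\{0,1\}^S,\ v_c=1}e'_c\wedge y_{S,v}.
$$
This sum has at most $2^{a+b}=O(M^\theta)$ terms, and at most one of them is nonzero.
\end{proof}

\subsection{Storing and reading the code}

Let $m$ be the least power of two with $m\ge\lambda^{2s}\epsilon^{-1/s}$, and let $r:=\lceil\log(\lambda/\epsilon)\rceil$. A \emph{fixed-point number} is $2^{-r}$ times an integer written with $O(\lambda)$ bits in two's complement.

Different cubes will use codebooks of different sizes, and we cannot afford to pad the stored names to a common length. We locate them with a two-level rank table, as in Jacobson \cite{Jac}.

\begin{lemma}\label{lem:codebook}
Let $n$ be a power of two with $\lambda^{-2}\epsilon^{-1/s}\le n\le\epsilon^{-1/s}$, and let $0<t\le1$. Let $\calU_1,\dots,\calU_E$ be classes of functions on $[0,1]^d$, bounded by $\lambda^{O(1)}$, where $E$ is fixed and $H(\calU_i,t)=o(\lambda)$. Suppose that $v_{\bfk}\in\calU_{i(\bfk)}$ for each $\bfk\in[n]^d$. Then there are strings $c_{\bfk}$ of a common length $o(\lambda)$ such that:
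\begin{enumerate}[(a)]
\item the map $\bfk\mapsto c_{\bfk}$ has a circuit of load $\sum_{\bfk}H(\calU_{i(\bfk)},t)+O_E(n^d\log\lambda)$;
\item a circuit of load zero maps $(c_{\bfk},\bfj)$, for $\bfj\in[m/n]^d$, to a fixed-point number within $tn^{-s}+2^{-r}$ of $n^{-s}v_{\bfk}(n\bfj/m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a minimal cover of each $\calU_i$ by balls of radius $t$, and name the balls by strings of length $\lceil H(\calU_i,t)\rceil$. Call $i(\bfk)$ the type of $\bfk$. The string $c_{\bfk}$ consists of this type and the name of a ball containing $v_{\bfk}$, followed by zeros. For (b), tabulate the rounded values of $n^{-s}\psi(n\bfj/m)$ for all centers $\psi$ and all $\bfj$. The address has $o(\lambda)$ bits, so the table has $M^{o(1)}$ entries.

For (a), regard $\bfk$ as an integer in $[n^d]$ by concatenating its digits. For each type, list the names of the indices of that type, in order, in a separate table. These tables have total load at most $\sum_{\bfk}H(\calU_{i(\bfk)},t)+n^d$.

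To find the position of $\bfk$ in its list, split the indices into consecutive groups of $\lambda$. For each type and group, store the number of indices of that type in earlier groups, using $O(\lambda)$ bits. For each index, store its type and the number of earlier indices of that type in its own group, using $O_E(\log\lambda)$ bits. These tables have load $O_E(n^d\log\lambda)$. For all $i$ in parallel, the circuit adds the two counts, reads the $i$-th list at that position, and conjoins the result with the indicator of $i(\bfk)=i$. Summing over $i$ gives the name.
\end{proof}

The next theorem produces an expensive circuit, which the network will contain once, and a cheap circuit, which it will contain several times.

\begin{theorem}\label{thm:code}
Let $\eta\in(0,\frac12)$ and let $\epsilon$ be sufficiently small. For every $f\in\calF$ there are a power of two $n\in[\lambda^{-2}\epsilon^{-1/s},\epsilon^{-1/s}]$, a circuit $\Gamma_1$ of load $(\kappa+O(\eta))M$ with $o(\lambda)$ outputs, and a circuit $\Gamma_2$ of load $\eta M$, such that the following holds.

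Call $\bfz\in[m]^d$ \emph{interior} if $\dist(nz_\ell/m,\Z)\ge2/\lambda$ for all $\ell$. Let $c(\bfz)=\Gamma_1(\lfloor n\bfz/m\rfloor)$ if $\bfz$ is interior, and let $c(\bfz)$ be the zero string otherwise. Then for every $\bfz\in[m]^d$, the output $\Gamma_2(\bfz,c(\bfz))$ lists the fixed-point coefficients of a polynomial $p_{\bfz}$ of degree less than $s$, and
\begin{equation}\label{eq:local}
|f(\bfx)-p_{\bfz}(\bfx)|\le(1+3\eta)\epsilon\quad\text{for all }\bfx\in[0,1]^d\text{ with }\|\bfx-\bfz/m\|_\infty\le2/m.
\end{equation}
\end{theorem}

\begin{proof}
We will choose $\gamma\le\eta$ below, in terms of $\eta,s,d$ only. Apply Proposition \ref{prop:split} with the least $j_0$ such that $2^{j_0d}\ge M/\sqrt\lambda$. Put $n_0=n/\lambda$ and $n_1=qn$. Both $M/n^d$ and $M/n_1^d$ are comparable to $\sqrt\lambda$, with constants independent of $f$ and $\epsilon$. In particular,
$$
\lambda^{-2}\epsilon^{-1/s}\le n_0\le n\le n_1\le\epsilon^{-1/s}\quad\text{and}\quad n_1^d\log\lambda=o(M).
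$$

\underline{The function $u$}. Let $t=\epsilon n^s$, so that $t^{-d/s}=M/n^d$ and $t\to0$. Apply Lemma \ref{lem:codebook} with radius $(1+\eta)t$ to the functions $u_{n,\bfk}$. The classes are $\{0\}$ and $\calU(A)$ for $A\in\calT$, and their entropies are $O(\sqrt\lambda)$ by \eqref{eq:KT}. Let $\Gamma_1$ be the circuit in part (a). The cubes $K_{\bfk}$ have equal volume, which is at least $(1-\gamma)n^{-d}$. Lemma \ref{lem:entropy} therefore gives
$$
\sum_{\bfk\in G}H\big(\calU(A_{\bfk}),(1+\eta)t\big)\le\frac{(1+2\eta)^{d/s}\kappa+o(1)}{1-\gamma}\,M.
$$
Hence $\Gamma_1$ has the stated load.

If $\bfz$ is not interior, then $u(\bfz/m)=0$, because $2/\lambda\le1/(2q)$. Whether $\bfz$ is interior depends on only $O(\log\lambda)$ of its digits, so it can be decided with load zero. By part (b) of Lemma \ref{lem:codebook}, a circuit of load zero maps $(\bfz,c(\bfz))$, for every $\bfz$, to a fixed-point number $\tilde u_{\bfz}$ with
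\begin{equation}\label{eq:uerr}
|u(\bfz/m)-\tilde u_{\bfz}|\le(1+\eta)\epsilon+2^{-r}.
\end{equation}

\underline{The function $g$}. To each $n_0$-cube attach the Taylor polynomial $T$ of $g$, of degree $s-1$, at its lower corner. Its coefficients in the basis $\bfx^{\bfalpha}$ are $O(1)$. Round them to fixed-point numbers to obtain $\tilde T$, so that $\|T-\tilde T\|_\infty=O(2^{-r})$. The table of all $\tilde T$ has load $O(n_0^d\lambda)=o(M)$.

For $\bfk\in[n_1]^d$, let $v_{\bfk}=(g-T)_{n_1,\bfk}$, where $T$ belongs to the $n_0$-cube containing this $n_1$-cube. Taylor's theorem gives $\|v_{\bfk}\|_{C^{s-1}}=O((q\lambda)^s)$. So $v_{\bfk}$ lies in
$$
\calV_1:=\{v\in C^s([0,1]^d)\colon\|D^sv\|_\infty\le2,\ \|v\|_{C^{s-1}}\le\lambda^{s+1}\}.
$$
Let $\calV_0$ consist of the polynomials of degree at most $s$ in $\calV_1$. The cubes in Proposition \ref{prop:split}(c) are unions of $n_1$-cubes. Hence $v_{\bfk}\in\calV_0$ for all but at most $\gamma n_1^d$ indices.

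Put $t_1=\eta\epsilon n_1^s$, so that $t_1^{-d/s}=\eta^{-d/s}M/n_1^d$ is comparable to $\sqrt\lambda$. Each element of $\calV_1$ is the sum of its Taylor polynomial of degree $s-1$ at the origin and an element of $2d^s\calF$. Rounding polynomial coefficients and using \eqref{eq:KT}, we get
$$
H(\calV_0,t_1)=O(\log\lambda),\qquad H(\calV_1,t_1)\le C_1t_1^{-d/s}+O(\log\lambda),
$$
where $C_1$ depends only on $s$ and $d$. Apply both parts of Lemma \ref{lem:codebook} at scale $n_1$. This gives a circuit of load $C_1\gamma\eta^{-d/s}M+o(M)$ that maps $\bfz$ to a fixed-point number $\tilde g_{\bfz}$ with
\begin{equation}\label{eq:gerr}
|(g-T)(\bfz/m)-\tilde g_{\bfz}|\le\eta\epsilon+2^{-r}.
\end{equation}
Here $T$ belongs to the $n_0$-cube of index $\lfloor n_0\bfz/m\rfloor$. We choose $\gamma$ so that $C_1\gamma\eta^{-d/s}\le\eta/2$.

\underline{Assembly}. Let $\Gamma_2$ output the coefficients of $p_{\bfz}=\tilde T+\tilde g_{\bfz}+\tilde u_{\bfz}$. It has load $\eta M$. If $\|\bfx-\bfz/m\|_\infty\le2/m$, the segment from $\bfx$ to $\bfz/m$ stays within $O(1/n_0)$ of the base point of $T$. On this segment, $f-T=(g-T)+u$ has gradient $O(n_0^{1-s})$. Therefore
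$$
|(f-T)(\bfx)-(f-T)(\bfz/m)|=O(n_0^{1-s}/m)=O(\epsilon\lambda^{-2}).
$$
Adding \eqref{eq:uerr}, \eqref{eq:gerr}, and the rounding error of $T$ gives $|f(\bfx)-p_{\bfz}(\bfx)|\le(1+2\eta+o(1))\epsilon$.
\end{proof}

\section{Implementation error}\label{sec:impl}

We now turn Theorem \ref{thm:code} into a network. A \emph{program} for the activation $\beta\in\{\rho,\sigma\}$ is an acyclic graph of real operations of four kinds: the constant 1, a signed sum of distinct earlier vertices, halving, and $\beta$. Its size is the number of vertices and edges. Programs for $\rho$ can multiply, and programs for $\sigma$ can take maxima and minima, because
$$
vv'=\rho(v+v')-\rho(v)-\rho(v'),\qquad\max(v,v')=v+\sigma(v'-v).
$$
We will use two further observations.
\begin{enumerate}[(i)]
\item For $\rho$, balanced product trees produce the constants $2^{\pm i}$ with $i=O(\lambda)$, and hence every dyadic constant with $O(\lambda)$ bits. A sum of $\lambda^{O(1)}$ products, each of $\lambda^{O(1)}$ inputs or such constants, has a program of depth $O(\log\lambda)$ and size $\lambda^{O(1)}$.
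\item Multiplication by an integer of magnitude $M^{O(1)}$ has a program of depth $O(1)$ and size $O(M^{1/4})$. To multiply by an integer up to $\lceil M^{1/4}\rceil$, make that many copies and add them. In general, use Horner's rule in base $\lceil M^{1/4}\rceil$.
\end{enumerate}

Lemma \ref{lem:compile} implements a program of depth $D$ and size $S$ exactly, with $O(D)$ layers and $O(SD)$ nodes and parameters. It implements a circuit of load $B$ with $O(\log\lambda)$ layers, $M^{\theta+o(1)}$ nodes, and $B/b+M^{\theta+o(1)}$ parameters. These pieces can be composed and placed in parallel. An implemented circuit accepts real inputs, but it need not give a meaningful output unless they are Boolean.

\subsection{The common architecture}\label{sec:arch}

We handle the discontinuity of digits with shifted grids, a standard device used for instance in \cite{Lu,Nag}. Our copies must share $\Gamma_1$, since duplicating it would spoil the constant.

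Let $m'=m$ in the quadratic case and $m'=2^rm$ in the ReLU case, and write $m'=2^\mu$. We need the integer parts of the functions
\begin{equation}\label{eq:y}
y=nx_\ell\quad\text{and}\quad y=y_{\nu,\ell}:=(m'-1)x_\ell+4\nu/\lambda,\qquad1\le\ell\le d,\quad0\le\nu\le d.
\end{equation}
They all take values in $[0,2^\mu)$.

\begin{definition}
A \emph{converter} for $y$ consists of functions $\xi_0,\dots,\xi_{\mu-1},w\colon[0,1]^d\to[0,1]$ such that:
\begin{enumerate}[(a)]
\item if $\dist(y,\Z)\ge1/\lambda$, then $\xi_j$ is the binary digit of weight $2^j$ of $\lfloor y\rfloor$;
\item $w=0$ if $\dist(y,\Z)\le1/\lambda$, and $w=1$ if $\dist(y,\Z)\ge2/\lambda$.
\end{enumerate}
\end{definition}

Suppose that converters are given for all the functions in \eqref{eq:y}, and fix $\bfx\in[0,1]^d$. Combine the weights $w$ of $y_{\nu,1},\dots,y_{\nu,d}$ into one weight $w_\nu$, by taking their product in the quadratic case and their minimum in the ReLU case.

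For each $\ell$, the numbers $y_{0,\ell},\dots,y_{d,\ell}$ are spaced $4/\lambda$ apart in an interval of length at most $\frac12$. So at most one of them is at distance less than $2/\lambda$ from $\Z$. There are $d$ coordinates and $d+1$ shifts, and therefore
\begin{equation}\label{eq:one}
w_\nu=1\quad\text{for at least one }\nu.
\end{equation}
If $w_\nu>0$, the converters give the digits of $\bfz'_\nu:=(\lfloor y_{\nu,\ell}\rfloor)_{\ell}$. Their leading digits are those of $\bfz_\nu:=\lfloor m\bfz'_\nu/m'\rfloor$. In both cases,
\begin{equation}\label{eq:near}
\|\bfx-\bfz'_\nu/m'\|_\infty\le2/m'\quad\text{and}\quad\|\bfx-\bfz_\nu/m\|_\infty\le2/m.
\end{equation}

Feed the lowest $\log n$ digit outputs for each $nx_\ell$ into one copy of $\Gamma_1$, and call the resulting real vector $c$. For each $\nu$, a circuit of load zero computes the indicator $\iota_\nu$ that $\bfz_\nu$ is interior. Mask $c$ coordinatewise by
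$$
c_\nu:=\iota_\nu c\quad\text{(quadratic case)},\qquad c_\nu:=\min(\iota_\nu,\sigma(c))\quad\text{(ReLU case)}.
$$
Then feed the digits of $\bfz_\nu$ and the vector $c_\nu$ into a copy of $\Gamma_2$.

We claim that \emph{if $w_\nu>0$, this copy outputs the coefficients of $p_{\bfz_\nu}$}. In that case $\iota_\nu$ is computed correctly. If $\bfz_\nu$ is not interior, then $c_\nu=0=c(\bfz_\nu)$, whatever $c$ may be. Suppose that $\bfz_\nu$ is interior. By \eqref{eq:near}, $\|n\bfx-n\bfz_\nu/m\|_\infty\le2n/m\le1/\lambda$. So each $nx_\ell$ is at distance at least $1/\lambda$ from $\Z$, and $\lfloor n\bfx\rfloor=\lfloor n\bfz_\nu/m\rfloor$. Hence $\Gamma_1$ received the correct input, and $c_\nu=c=c(\bfz_\nu)$. This proves the claim.

\subsection{$\{\pm1\}$-quantized quadratic networks}\label{sec:quad}

Let $Y_\nu$ be the value at $\bfx$ of the polynomial described by the $\nu$-th copy of $\Gamma_2$. It is a sum of output bits multiplied by monomials and by constants $\pm2^i$, so observation (i) applies. The network outputs
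\begin{equation}\label{eq:blend}
\sum_{\nu=0}^dw_\nu\prod_{\nu'<\nu}(1-w_{\nu'})\,Y_\nu.
\end{equation}
With exact converters, the coefficients of the $Y_\nu$ are nonnegative. They sum to $1-\prod_\nu(1-w_\nu)$, which equals 1 by \eqref{eq:one}. Only indices with $w_\nu>0$ contribute. By \eqref{eq:local} and \eqref{eq:near}, the output is within $(1+3\eta)\epsilon$ of $f(\bfx)$.

Polynomials cannot be exact converters. However, Lemma \ref{lem:quadconv} provides a network whose outputs are within $\zeta$ of certain ideal signals, and a program $\Pi$, independent of $\zeta$, that turns the ideal signals into an exact converter. Let $\Phi$ be the map from $\bfx$ and all these signals to \eqref{eq:blend}. It does not depend on $\zeta$. It is implemented with $D=O(\log\lambda)$ layers and fewer than $M$ nodes.

We bound the sensitivity of the polynomial $\Phi$, which has degree at most $2^D$. Suppose that each node in one layer computes a polynomial whose coefficients have absolute sum at most $a$, where $a\ge1$. Then $(Ma)^2$ is such a bound for the next layer. By induction, the coefficients of $\Phi$ have absolute sum at most $M^{O(2^D)}$. So $\Phi$ has Lipschitz constant $2^{\lambda^{O(1)}}$, in the maximum norm, when all its arguments lie in $[0,1]$. We may therefore choose $\zeta$ with $\log\log(1/\zeta)=O(\log\lambda)$ so that replacing the ideal signals by the actual ones changes \eqref{eq:blend} by at most $\eta\epsilon$.

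The resulting network has uniform error at most $(1+4\eta)\epsilon$. Its number of layers is
\begin{equation}\label{eq:Lquad}
\mu+O(\log\lambda)=\tfrac1s\log(1/\epsilon)+O(\log\lambda).
\end{equation}

\subsection{$\{\pm\frac12\}$-quantized ReLU networks}\label{sec:relu}

Lemma \ref{lem:reluconv} provides exact converters in $O(1)$ layers. Here division is the operation that costs depth, so we compute an approximation of $2^rf$ and divide only at the end.

After the $\nu$-th copy of $\Gamma_2$, a circuit of load zero computes the digits of the integer $\lfloor2^rp_{\bfz_\nu}(\bfz'_\nu/m')\rfloor$. This takes $O(1)$ additions and multiplications, followed by a truncation. By observation (ii), a program of depth $O(1)$ assembles these digits into a number $Y_\nu$. Suppose $w_\nu>0$. Then \eqref{eq:local} applies at the point $\bfz'_\nu/m'$, and $|f(\bfx)-f(\bfz'_\nu/m')|\le2d/m'=o(\epsilon)$. Hence
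\begin{equation}\label{eq:Yerr}
|2^{-r}Y_\nu-f(\bfx)|\le(1+4\eta)\epsilon,
\end{equation}
and in particular $|Y_\nu|\le2^{r+1}$. The network outputs
$$
2^{-r}\max_{0\le\nu\le d}\ \min\big(Y_\nu,\,2^{r+1}(2w_\nu-1)\big).
$$
The $\nu$-th minimum is at most $-2^{r+1}$ if $w_\nu=0$. It is at most $Y_\nu$ if $w_\nu>0$, and it equals $Y_\nu$ if $w_\nu=1$. By \eqref{eq:one} and \eqref{eq:Yerr}, the output is within $(1+4\eta)\epsilon$ of $f(\bfx)$.

The factor $2^{-r}$ takes $r$ layers, by Lemma \ref{lem:compile}(c). So the number of layers is
\begin{equation}\label{eq:Lrelu}
r+O(\log\lambda)=\log(1/\epsilon)+O(\log\lambda).
\end{equation}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:proofupper}

\begin{proof}
Each of the two networks contains one copy of $\Gamma_1$ and $d+1$ copies of $\Gamma_2$. Everything else, including the copies that carry values from layer to layer, takes $M^{\theta+o(1)}$ nodes and parameters. Since $\theta<1$ in the construction, each network has at most $M^{\theta+o(1)}$ nodes and at most
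\begin{equation}\label{eq:count}
\frac{(\kappa+O(\eta))M}{b}+M^{\theta+o(1)}=\frac{\kappa+O(\eta)}{2\theta-1}\,\frac M{\log M}
\end{equation}
parameters. Its error is at most $(1+4\eta)\epsilon$.

Now let $\theta\in(\frac12,1]$ and $\eta$ be as in the theorem. Run the construction with $\theta'\in(\frac12,\theta)$, with a small $\eta'$, and with accuracy parameter $\epsilon/(1+4\eta')$. The error is at most $\epsilon$, and there are at most $\epsilon^{-\theta d/s}$ nodes. The change of accuracy multiplies $M$ by $1+O(\eta')$. The definition of $\kappa$ gives $\kappa M\le(1+o(1))H_\epsilon$, and \eqref{eq:KT} gives $\log M\sim\log H_\epsilon$. Thus \eqref{eq:count} yields the stated number of parameters when $\theta'$ is close enough to $\theta$ and $\eta'$ is small enough. The depth bounds are \eqref{eq:Lquad} and \eqref{eq:Lrelu}, whose constants depend only on $s$ and $d$.
\end{proof}

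\subsection{Proofs of Theorems \ref{thm:lower} and \ref{thm:main}}\label{sec:prooflower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\underline{Nodes and parameters}. Add isolated nodes until there are exactly $N$, and number them with the output last. A parameter is specified by the node that it enters, by its source (a node, an input, or the bias), and by its value. There are at most $K=|\calA|N(N+d+1)$ possibilities, and the set of parameters determines the function. So the logarithm of the number of functions computed is at most
\begin{equation}\label{eq:networks}
\min\Big\{K,\ \log\binom{K+P}{P}\Big\}\le\min\big\{K,\ P\log(e+eK/P)\big\}.
\end{equation}
This must be at least $H_\epsilon$. The first term and \eqref{eq:KT} give the bound on $N$.

Let $P_0$ be the integer part of the claimed lower bound on $P$, and suppose that $P_0$ parameters suffice. If $\theta=1$, delete the hidden nodes that have no outgoing nonzero weight. At most $P_0+1\le M$ nodes remain. So in every case we may take $N=\lfloor M^\theta\rfloor$. Then $\log(e+eK/P_0)=(2\theta-1+o(1))\log H_\epsilon$, and \eqref{eq:networks} is at most $(1-\eta+o(1))H_\epsilon$. This is a contradiction.

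\underline{Layers}. Let $\omega=(2\epsilon)^{-1/s}$ and $f(\bfx)=2\epsilon\cos(\omega x_1)$, so that $f\in\calF$. Suppose $\|f-f_{NN}\|_\infty\le\epsilon$. Then $f_{NN}$ changes sign at least $\lfloor\omega/\pi\rfloor\ge\epsilon^{-1/s}/8$ times along the first axis. A quadratic network with at most $L$ layers has degree at most $2^{L-1}$, which gives the first bound. For a one-bit ReLU network, induction on the layers gives $f_{NN}(0)\in2^{-L}\Z$. Since $\epsilon\le f_{NN}(0)\le3\epsilon$, we get $2^{-L}\le3\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Combine Theorems \ref{thm:upper} and \ref{thm:lower}, letting $\eta$ tend to zero sufficiently slowly with $\epsilon$.
\end{proof}

\section{Final Remarks}\label{sec:final}

\subsection{Bits and minimax code length}

The topology of our networks depends on $f$, whereas in \cite{GL} it does not. This is unavoidable: a fixed topology with $P$ signs gives at most $2^P$ functions, so it needs $P\ge H_\epsilon$.

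The topology hides no extra storage cost. By \eqref{eq:networks}, a network from Theorem \ref{thm:upper}, including its topology, is specified by $(1+\eta+o(1))H_\epsilon$ bits. No encoder with uniform error $\epsilon$ on $\calF$ uses fewer than $H_\epsilon$ bits. One-bit networks thus attain the minimax code length with asymptotic constant one. The encoder in \cite{GL} uses $O(\epsilon^{-2d/s})$ bits.

\subsection{Beyond the leading terms?}

The upper and lower bounds on the depth differ by $O(\log\log(1/\epsilon))$, and we do not know whether this term is needed. We have not treated the endpoint $\theta=\frac12$. Finally, our results are asymptotic, and they rely on optimal covers and a compactness argument. They do not provide a practical algorithm comparable to the $\Sigma\Delta$ method of \cite{GL}.

\appendix
\section{Neural network constructions}\label{sec:app}

\subsection{Programs and circuits as strict networks}

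A \emph{register} is a set of at most six nodes in one layer, each with an attached element of $\calA$. It \emph{holds} the corresponding weighted sum of their outputs. Different registers are disjoint. As in \cite{GL}, a value is thus represented by a combination that the next layer can form. A piece of a network \emph{implements} a map if it leads from registers holding the inputs to registers holding the outputs, and uses the input registers only through the values they hold.

\begin{lemma}\label{lem:compile}
The following hold for both types of one-bit network.
\begin{enumerate}[(a)]
\item A program of depth $D\ge1$ and size $S$ can be implemented with $O(D)$ layers and $O(SD)$ nodes and parameters.
\item A circuit of depth $D\ge1$ with $S$ gates and $W$ wires can be implemented, correctly on Boolean inputs, with $O(D)$ layers, $O(SD)$ nodes, and $W+O(SD)$ parameters.
\item One layer with $O(1)$ nodes and parameters implements $v\mapsto v$. The same holds for $v\mapsto v^2-2$ in the quadratic case, and for $v\mapsto v/2$ in the ReLU case.
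\end{enumerate}
The inputs $x_\ell$ can be placed in registers in $O(1)$ layers, and the final affine layer can output the value held by a register.
\end{lemma}

\begin{proof}
Let $v$ be a signed sum of the values held by $e$ different registers in one layer. Any node of the next layer can receive $v$ or $-v$ using at most $6e$ weights from $\calA$ and no bias. Each right hand side below describes a register in that next layer, where an integer factor means that the node is repeated:
\begin{gather*}
v=\rho(v+1)-\rho(v)-\rho(1),\qquad\tfrac12=\rho(1),\qquad1=2\rho(1),\qquad v^2-2=2\rho(v)-4\rho(1),\\
v=2\cdot\tfrac12\sigma(v)-2\cdot\tfrac12\sigma(-v),\quad\ \tfrac v2=\tfrac12\sigma(v)-\tfrac12\sigma(-v),\quad\ \sigma(v)=2\cdot\tfrac12\sigma(v),\quad\ 1=4\cdot\tfrac12\sigma(\tfrac12).
\end{gather*}
This proves (c). In the quadratic case, a single node holds $\rho(v)$. To halve in that case, create a register holding $\frac12$ and use $v/2=\rho(v+\frac12)-\rho(v)-\rho(\frac12)$. To double a value, copy it into two registers and add. The input $x_\ell$ is itself a one-node register that holds $x_\ell$ or $x_\ell/2$, so the last sentence of the lemma follows.

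For (a), arrange the program in $D$ levels. Insert $O(SD)$ copy operations so that each operation reads only the previous level and all outputs are in the last level. By the identities above, each level takes $O(1)$ layers, and each vertex and edge takes $O(1)$ nodes and parameters.

For (b), arrange the circuit in levels in the same way. This does not change the number of wires. A negation is $1-v$, and a conjunction is $vv'$ or $\sigma(v+v'-1)$.

The sum gates of one level are treated together. For each gate of the previous level, with value $v_i\in\{0,1\}$, create one node $\beta(v_i)$. It outputs $v_i/2$ in the quadratic case and $v_i$ in the ReLU case. For each sum gate, with value $V\in\{0,1\}$, create one node in the following layer. Connect it to the nodes of its terms by the positive element of $\calA$. This uses exactly one parameter per wire, and the preactivation is $V/2$ in both cases. As a one-node register, the new node holds $\rho(V/2)=V/8$ or $\frac12\sigma(V/2)=V/4$. At most three doublings recover $V$, at a cost of $O(1)$ per gate.
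\end{proof}

\subsection{Converters for $\{\pm1\}$-quantized quadratic networks}

A leading digit of $y$ cannot be read from a single cosine with a useful margin. We recover it with the help of the next lower digit, as in Kitaev's phase estimation \cite{Kit}. To sharpen signs we use the Newton--Schulz iteration; see \cite[Chapter 5]{Hig}.

\begin{lemma}\label{lem:quadconv}
Let $y$ be one of the functions in \eqref{eq:y}. There is a program $\Pi$ for $\rho$, of depth $O(\log\lambda)$ and size $\lambda^{O(1)}$, with the following property. For every $\zeta\in(0,\frac14)$ with $\log\log(1/\zeta)=O(\log\lambda)$, there are maps $a,a^*\colon[0,1]^d\to[0,1]^{2\mu}$ such that $\|a-a^*\|_\infty\le\zeta$, the map $\Pi\circ a^*$ is a converter for $y$, and $a$ can be implemented with $\mu+O(\log\lambda)$ layers and $\lambda^{O(1)}$ nodes and parameters.
\end{lemma}

\begin{proof}
\underline{Cosines}. For $0\le j<\mu$ and $\phi\in\{\frac14,\frac12,\frac34\}$, let $\vartheta=\pi(2^{-j}y-\phi)$. The angle $2^{-\mu}\vartheta$ is an affine function of $x_\ell$ with coefficients bounded by $\pi$, and $\mu=O(\lambda)$. Truncating and rounding the Taylor series gives a polynomial in $x_\ell$ that is within $5^{-\mu}\lambda^{-3}$ of $2\cos(2^{-\mu}\vartheta)$. It has degree $O(\lambda)$ and dyadic coefficients with $O(\lambda)$ bits. By observation (i), it takes $O(\log\lambda)$ layers.

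Now apply $v\mapsto v^2-2$ exactly $\mu$ times, using $\mu$ layers. Each step doubles the angle, and it multiplies an error of size at most one by at most five. After halving, we obtain a function $c_{j,\phi}$ with
$$
\big|c_{j,\phi}-\cos\big(\pi(2^{-j}y-\phi)\big)\big|\le\lambda^{-3}.
$$
All these functions are computed in parallel.

\underline{Thresholds}. The map $\Lambda(v)=(3v-v^3)/2$ is an odd increasing bijection of $[-1,1]$. It satisfies $\Lambda(v)\ge\frac{11}8v$ on $[0,\frac12]$. Since $1-\Lambda(v)=\frac12(1-v)^2(2+v)$, it also satisfies
$$
\tfrac32(1-\Lambda(v))\le\big(\tfrac32(1-v)\big)^2\quad\text{on }[0,1].
$$
So $O(\log\lambda)$ iterations bring any $v\ge\lambda^{-2}/2$ above $\frac12$, and $O(\log\log(1/\zeta))$ more bring it above $1-\zeta$. For a suitable $h=O(\log\lambda)$, put $\Theta(v)=\frac12(1+\Lambda^{\circ h}(v/2))$. This function maps $[-2,2]$ into $[0,1]$ and has a program of size $O(\log\lambda)$. Define $\Theta^*(v)$ to be 1 for $v\ge\lambda^{-2}$, to be 0 for $v\le-\lambda^{-2}$, and to be $\Theta(v)$ otherwise. Then $|\Theta-\Theta^*|\le\zeta$ on $[-2,2]$.

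Let $a^*$ have the components
$$
w=\Theta^*\big(c_{0,1/2}^2-13\lambda^{-2}\big),\quad a_0=\Theta^*(-c_{0,1/2}),\quad a_j=\Theta^*(-c_{j,1/4}),\quad a'_j=\Theta^*(-c_{j,3/4}),
$$
where $1\le j<\mu$. Define $a$ in the same way with $\Theta$ in place of $\Theta^*$. It has the stated implementation.

\underline{Digits}. The program $\Pi$ outputs $w$ and the numbers
$$
\xi_0=a_0,\qquad\xi_j=(1-\xi_{j-1})a_j+\xi_{j-1}a'_j,
$$
which lie in $[0,1]$. It evaluates them in depth $O(\log\lambda)$ from the formula
$$
\xi_j=\sum_{i=0}^ja_i\prod_{k=i+1}^j(a'_k-a_k).
$$

We check that this is a converter. The function $c_{0,1/2}$ approximates $\sin\pi y$, and
$$
2\dist(y,\Z)\le|\sin\pi y|\le\pi\dist(y,\Z).
$$
Thus $\sin^2\pi y\le10\lambda^{-2}$ if $\dist(y,\Z)\le1/\lambda$, and $\sin^2\pi y\ge16\lambda^{-2}$ if $\dist(y,\Z)\ge2/\lambda$. Since $|c_{0,1/2}^2-\sin^2\pi y|\le3\lambda^{-3}$, the weight $w$ has the required values.

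Suppose $\dist(y,\Z)\ge1/\lambda$, and let $\delta_j$ be the true digits of $\lfloor y\rfloor$. Then $(-1)^{\delta_0}\sin\pi y\ge2/\lambda$, so $\xi_0=\delta_0$. Assume that $\xi_{j-1}=\delta_{j-1}$. The recurrence then selects $\Theta^*(-c_{j,\phi})$ with $\phi=\frac14+\frac12\delta_{j-1}$. Modulo 2, the number $2^{-j}y-\phi$ lies within $\frac14$ of $\delta_j$. Hence $(-1)^{\delta_j}\cos(\pi(2^{-j}y-\phi))\ge1/\sqrt2$, and so $\xi_j=\delta_j$.
\end{proof}

\subsection{Converters for $\{\pm\frac12\}$-quantized ReLU networks}

We compose sawtooth functions, as in \cite{Yar}, taking care that all coefficients are integers.

\begin{lemma}\label{lem:reluconv}
Each function $y$ in \eqref{eq:y} has a converter that is computed by a program for $\sigma$ of depth $O(1)$ and size $O(\lambda M^{1/2})$.
\end{lemma}

\begin{proof}
The function $Y=\lambda y$ is affine in $x_\ell$, with integer coefficients of magnitude $M^{O(1)}$. So observation (ii) computes it. For a power of two $K\ge2$, put $\Delta_K(Y)=\dist(Y,K\Z)$, and let $\clip(v)=\sigma(v)-\sigma(v-1)$. With $K_j=2^j\lambda$, define
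$$
w=\clip\big(\Delta_\lambda(Y)-1\big),\qquad\xi_j=\clip\big(\Delta_{2K_j}(Y-K_j/2)-K_j/2\big).
$$
The weight has the required values because $\Delta_\lambda(Y)=\lambda\dist(y,\Z)$. Suppose $\Delta_\lambda(Y)\ge1$. Modulo $2K_j$, the number $Y$ lies in $[1,K_j-1]$ if the $j$-th digit of $\lfloor y\rfloor$ is zero, and in $[K_j+1,2K_j-1]$ if it is one. The formula gives $\xi_j=0$ in the first case and $\xi_j=1$ in the second.

It remains to compute $\Delta_K$ when $K$ and the argument have magnitude $M^{O(1)}$. Let $B$ be the least power of two with $B\ge M^{1/4}$. For $|Y|\le BK$,
$$
\Delta_K(Y)=\sigma(Y+BK)+2\sum_{i=1}^{4B-1}(-1)^i\sigma(Y+BK-iK/2).
$$
By observation (ii), each of the $O(B)$ integer constants has a program of depth $O(1)$ and size $O(B)$. So this formula has a program of depth $O(1)$ and size $O(M^{1/2})$. Since $\Delta_K$ is even and $K$-periodic, we have $\Delta_K=\Delta_K\circ\Delta_{BK}\circ\cdots\circ\Delta_{B^eK}$ for every $e$. For a suitable $e=O(1)$, each factor is evaluated within the range of its formula. The converter uses $O(\lambda)$ such compositions, which gives the stated size.
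\end{proof}

\end{document}
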